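\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\NC}{\mathcal{N}_{\mathcal{X}}}
\newcommand{\res}{\operatorname{res}}

\title{Optimal Convergence to the Equilibrium of\\ Monotone Games with Arbitrary Curl}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a game, the field of player gradients rotates, and the guarantees for gradient methods degrade with the speed of that rotation. \emph{Crossing-the-Curl} and related techniques try to remove this cost by reading the skew-symmetric part of the Jacobian. We determine how much of the cost can be removed. Suppose that the symmetric part of the Jacobian lies between $0$ and $LI$ and is $H$-Lipschitz, and that an equilibrium lies within distance $D$. Nothing is assumed about the curl. We prove that the smallest residual that can be guaranteed in all dimensions with $k$ evaluations of the field and its Jacobian is
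\[
\Theta\Big(\frac{LD}{k}\log\Big(1+\frac{HD}{Lk^{3/2}}\Big)\Big)
\]
for all $L,H,D,k$, with absolute constants. The speed of rotation does not appear, and $H$ enters only through a logarithm. The lower bound holds for zero-sum games and for randomized algorithms that see derivatives of every order. The recently established optimal second-order rate, $HD^2/k^{5/2}$, is the limit $L\to\infty$. The proof rests on a dimension-free rigidity inequality, which also gives curl-independent guarantees for some non-monotone games.
\end{abstract}

\section{Introduction}
Near any point, a vector field does two things: it stretches space and it spins it. A gradient field only stretches. The field of a game also spins, and gradient methods must shrink their steps as the spinning gets faster. Gemp and Mahadevan~\cite{gm} compared this to riding a merry-go-round. They observed that a rider who knows the axis can walk straight to the center, and they turned this into a technique, \emph{Crossing-the-Curl}, which was found independently as Symplectic Gradient Adjustment~\cite{sga}. The walk is equally long however fast the platform turns.

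A merry-go-round is rigid, so one look reveals its motion everywhere. In a nonlinear game, the axis and the speed change from place to place, and it is not clear that the picture survives. Convergence of Crossing-the-Curl was proved in~\cite{gm} for subsystems of one Generative Adversarial Network (GAN). Competitive gradient descent~\cite{cgd} has a step size that does not depend on the rotation, but the accompanying guarantee is local. The standard global rates grow linearly with the Lipschitz constant of the field or of its Jacobian. This leaves a basic question: \emph{if an algorithm can see the curl, what does rotation still cost?}

We answer it for monotone games. Our contributions are the following, with all proofs in the Appendix.
\begin{itemize}
\item A rigidity inequality: if the stretching is bounded and Lipschitz, the curl can drift only logarithmically with distance, with the same constant in every dimension (Theorem~\ref{thm:rigid}).
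\item The optimal rate for monotone games under no assumption on the curl, with upper and lower bounds that match up to an absolute constant for all parameter values (Theorem~\ref{thm:main}).
\item Curl-independent guarantees for competitive gradient descent and for pseudomonotone games, and an exponentially large region of convergence for a purely orthogonal update in non-monotone games (Propositions~\ref{prop:cgd}, \ref{prop:minty} and~\ref{prop:basin}).
\end{itemize}

\section{Games, Strain \& Curl}
Let $\X\subseteq\R^n$ be closed and convex, with normal cone $\NC$ and projection $\Pi$, and let $F:\R^n\to\R^n$ be continuously differentiable. The Variational Inequality VI$(F,\X)$ asks for $x^*\in\X$ with $0\in F(x^*)+\NC(x^*)$. We measure accuracy by the residual
\[
\res(x)=\min\{\|g\|: g\in F(x)+\NC(x)\}.
\]
It equals $\|F(x)\|$ when $\X=\R^n$, and it satisfies $\langle F(x),x-x'\rangle\le\res(x)\|x-x'\|$ for all $x'\in\X$. Norms are Euclidean for vectors and operator norms otherwise.

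Split the Jacobian $J$ of $F$ into the \emph{strain} $S$ and the \emph{curl} $\Omega$:
\[
S=\tfrac12(J+J^\top),\qquad \Omega=\tfrac12(J-J^\top).
\]
The map is monotone if $S\succeq0$ everywhere and $\mu$-strongly-monotone if $S\succeq\mu I$. Crossing-the-Curl replaces $F$ by $-\Omega F$ or by $(I-\eta\Omega)F$.

For a zero-sum game $\min_\theta\max_\phi V(\theta,\phi)$ we have $x=[\theta;\phi]$, $F=[\nabla_\theta V;-\nabla_\phi V]$, and
\begin{equation}\label{eq:zs}
S=\begin{bmatrix}\nabla^2_{\theta\theta}V&0\\0&-\nabla^2_{\phi\phi}V\end{bmatrix},\qquad
\Omega=\begin{bmatrix}0&\nabla^2_{\theta\phi}V\\-\nabla^2_{\phi\theta}V&0\end{bmatrix}.
\end{equation}
The strain is each player's curvature in her own variables. The curl is the interaction between the players.

\section{Known Convergence Rates}
We review the two relevant theories for monotone maps. Throughout, $D$ bounds the distance from the starting point to a solution and $k$ counts queries. Table~\ref{tab:rates} summarizes the comparison.

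\subsection{Methods that Evaluate the Map}
If $\|J\|\le\bar L$, variants of extragradient~\cite{kor} achieve a gap of $\mathcal O(\bar LD^2/k)$~\cite{nem} and a residual of $\mathcal O(\bar LD/k)$~\cite{yr}. For deterministic methods the latter is optimal already on biaffine games~\cite{yr}. These games have $S=0$, and scaling them makes $\bar L$ as large as we like. So no assumption on the strain can give such methods a dimension-free rate.

\subsection{Methods that Evaluate the Jacobian}
If $J$ is Lipschitz, Monteiro and Svaiter~\cite{ms} obtain a gap of order $k^{-3/2}$. The optimal exponent was recently shown to be $5/2$; see~\cite{zcp,zwz} for algorithms and lower bounds, and~\cite[Section~3.3]{col} for the zero-sum lower bound. These rates do not involve the size of the curl, but they are linear in its Lipschitz constant.

\begin{table}[htbp]
\centering
\caption{Dimension-free rates for monotone VIs. Rates stated for a gap function are divided by $D$.}
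\label{tab:rates}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{c|c|c}
Assumption & Queries & Optimal rate\\ \hline
$\|J\|\le\bar L$ & $F$ & $\bar LD/k$ \cite{nem,yr}\\
$J$ is $H$-Lipschitz & $F,J$ & $HD^2/k^{5/2}$ \cite{zcp,zwz}\\
$S\preceq LI$, $S$ is $H$-Lipschitz & $F$ & none (deterministic methods) \cite{yr}\\
$S\preceq LI$, $S$ is $H$-Lipschitz & $F,J$ & $\frac{LD}{k}\log\big(1+\frac{HD}{Lk^{3/2}}\big)$, Theorem~\ref{thm:main}
\end{tabular}
\end{table}

\section{Games with Bounded Strain}
Fix $L,H>0$ and consider the following conditions, for all $x,x'\in\R^n$:
\begin{enumerate}
\item[(A)] $0\preceq S(x)\preceq LI$.
\item[(A$'$)] The eigenvalues of $S(x)$ lie in a fixed interval of length $L$ that contains $0$.
\item[(B)] $\|S(x)-S(x')\|\le H\|x-x'\|$.
\end{enumerate}
Condition (A$'$) is weaker than (A) and allows non-monotone maps. None of the conditions mentions the curl. For example, (A) and (B) hold for
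\[
V(\theta,\phi)=\tfrac32(\theta^2-\phi^2)+\theta\phi\big(\omega+\log(1+\theta^2+\phi^2)\big)
\]
with $L=6$ and an absolute constant $H$, whatever the value of $\omega$. The map of this game is not Lipschitz, even after subtracting a linear map, because its curl drifts logarithmically. Our first result says that no faster drift is possible. Define
\[
\Lambda(s)=12L\log(1+Hs/L).
\]

\begin{theorem}[Rigidity]\label{thm:rigid}
Under (A$'$) and (B), $\|J(x)-J(x')\|\le\Lambda(\|x-x'\|)$ for all $x,x'$, in every dimension. See Appendix~\ref{app:rigid}.
\end{theorem}

\section{Crossing the Curl Implicitly}
Theorem~\ref{thm:rigid} says that the curl measured at one point remains informative far away. To use it when $\Omega$ is large, we invert $\sigma I+\Omega$ instead of multiplying by $\Omega$:
\begin{equation}\label{eq:cgd}
x_{i+1}=x_i-\big(\sigma I+\Omega(x_i)\big)^{-1}F(x_i).
\end{equation}
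Expanding the inverse to first order gives the step $\sigma^{-1}(I-\Omega/\sigma)F$ of~\cite{gm}. For zero-sum games, \eqref{eq:cgd} is competitive gradient descent~\cite{cgd}.

\begin{proposition}\label{prop:cgd}
Let $\X=\R^n$, and assume (A), (B), $S\succeq\mu I\succ0$ and $\|x_0-x^*\|\le D$. If $\sigma\ge(L+\Lambda(D))^2/\mu$, then \eqref{eq:cgd} satisfies $\|x_i-x^*\|^2\le(1-\mu/\sigma)^iD^2$. See Appendix~\ref{app:simple}.
\end{proposition}

For the optimal rate we combine this step with a prediction. Call $(M,\lambda)$ a \emph{model} of $F$ if $M(x)+M(x)^\top\succeq0$, the function $\lambda:[0,\infty)\to[0,\infty)$ is nondecreasing, concave and positive away from $0$, and
\begin{equation}\label{eq:model}
\|F(x')-F(x)-M(x)(x'-x)\|\le\lambda(\|x'-x\|)\,\|x'-x\|\qquad\text{for all }x,x'.
\end{equation}
Under (A) and (B), integrating Theorem~\ref{thm:rigid} along a segment shows that $(J,\Lambda)$ and $(\Omega,L+\Lambda)$ are both models. Without constraints, our basic iteration is
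\begin{equation}\label{eq:pc}
\hat x=x_i-F(x_i)/\sigma,\qquad
x_{i+1}=\hat x-\big(\sigma I+M(\hat x)\big)^{-1}\big(F(\hat x)-F(x_i)\big).
\end{equation}
With $M=0$ this is extragradient. With $M=\Omega$ its second half crosses the curl. The full algorithm runs \eqref{eq:pc} in stages on regularized maps, with a safeguard for poor predictions.

\begin{proposition}\label{prop:upper}
Let $F$ be monotone with a model $(M,\lambda)$, and let VI$(F,\X)$ have a solution within distance $D$ of $x_0\in\X$. Given $\lambda$, $D$ and $k\ge1$, a deterministic algorithm evaluates $(F,M)$ at most $k$ times and returns $x\in\X$ with
\[
\res(x)\le C\,\frac Dk\,\lambda\big(Dk^{-3/2}\big),
\]
where $C$ is absolute. It also computes $\mathcal O(k)$ projections and solves $\mathcal O(k)$ strongly-monotone affine VIs, which are linear systems if $\X=\R^n$. See Appendices~\ref{app:cross} and~\ref{app:stages}.
\end{proposition}

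The scale $Dk^{-3/2}$ has a simple origin. In the last stage, steps have length $\mathcal O(D/k)$. Monotonicity forces the squared prediction errors of the whole stage to sum to $\mathcal O(D^2/k^2)$. A typical prediction is therefore off by $\mathcal O(Dk^{-3/2})$, and the model only has to be accurate over that distance.

\subsection{Discussion \& Relation to Earlier Work}
For linear systems, the Hermitian/skew-Hermitian splitting of Bai, Golub and Ng~\cite{hss} has a convergence bound that depends only on the symmetric part. Tseng's splitting~\cite{tseng} similarly handles a Lipschitz map plus a known skew-symmetric linear map of any size. Here no such decomposition is given or assumed.

The identity behind Theorem~\ref{thm:rigid} is the classical compatibility relation of linear elasticity. That bounded strain controls the oscillation of rotation goes back to Korn's inequality and to John~\cite{john}, and logarithmic estimates of this shape are familiar in fixed dimension~\cite{bkm}. For complexity bounds we need the operator norm and a constant free of $n$. We get both by averaging over two-dimensional discs only.

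The algorithm is an inexact proximal point method~\cite{rock} with relative errors and linearized subproblems, as in~\cite{ms}. For $\lambda(s)=Hs$, Proposition~\ref{prop:upper} recovers the exponent of~\cite{zcp,zwz}, and we claim no novelty for that case. We give a full proof because we need a general $\lambda$ and cannot afford to lose a logarithm. The lower bound uses a standard bilinear chain~\cite{ox} and the random embedding technique of~\cite{ws,cdhs}. Its additional ingredient is a logarithmic twist that conceals each link of the chain.

\section{Analysis of the Full Class}
We now state the main result. Let $\mathcal F(L,H,D)$ be the set of problems $(F,\X,x_0)$, in any dimension, that satisfy (A) and (B) and have a solution within distance $D$ of $x_0\in\X$. Put
\[
\mathcal R(k)=\frac{LD}{k}\log\Big(1+\frac{HD}{Lk^{3/2}}\Big).
\]

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that the following hold for all $L,H,D>0$ and all integers $k\ge1$.
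\begin{enumerate}
\item[(i)] Given $L,H,D,k$, a deterministic algorithm with at most $k$ evaluations of $(F,J)$ achieves $\res(x)\le C\mathcal R(k)$ on every problem in $\mathcal F(L,H,D)$. If $HD\ge Lk^{3/2}$, evaluations of $(F,\Omega)$ suffice.
\item[(ii)] There is a random, infinitely differentiable, unconstrained zero-sum game in $\mathcal F(L,H,D)$ on which every randomized algorithm with $k$ queries returns a point with $\|F(x)\|\ge c\mathcal R(k)$ with probability at least $1/2$. Queries may be made anywhere, and each returns $V$ and all its derivatives at the queried point.
\end{enumerate}
\end{theorem}

Part (i) is Proposition~\ref{prop:upper} with the model $(J,\Lambda)$. When $HD\ge Lk^{3/2}$ we have $\Lambda(Dk^{-3/2})\ge L$, so the model $(\Omega,L+\Lambda)$ does as well. Part (ii) is proved in Appendix~\ref{app:lower}.

If $F$ is $\mu$-strongly-monotone then $\|x-x^*\|\le\res(x)/\mu$. Restarting each time the distance bound halves gives the following.

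\begin{corollary}
If in addition $S\succeq\mu I\succ0$, distance $\epsilon\le D/2$ from the equilibrium is reached with
$\mathcal O\big((1+\frac L\mu\log(1+\frac{HD}L))\log\frac D\epsilon\big)$ queries.
\end{corollary}

Theorem~\ref{thm:main} has three consequences. First, seeing the curl removes its size from the problem. By \eqref{eq:zs}, a convex-concave game can be solved at a rate set by the players' own curvatures, however strongly they interact.

Second, bounded strain reduces the dependence on $H$ from linear to logarithmic. Before $k\approx(HD/L)^{2/3}$, the rate is that of the best first-order methods, with $\bar L$ replaced by $L$ times a logarithm. After that point it is $HD^2/k^{5/2}$.

Third, the logarithm cannot be removed by randomization or by higher derivatives. Letting $H\to\infty$ shows that (A) alone gives no dimension-free rate. A game can hide rotation of speed $\omega$ from a local observer by untwisting it over about $\omega/L$ dyadic scales, and Theorem~\ref{thm:rigid} shows that this many scales are needed, up to a constant factor.

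\subsection{Beyond Monotonicity: One Look at the Curl}
Theorem~\ref{thm:rigid} does not require monotonicity. The next two results evaluate the curl only once, at $x_0$. Write $\Omega_0=\Omega(x_0)$. The first result covers pseudomonotone maps on compact sets.

\begin{proposition}\label{prop:minty}
Assume (A$'$) and (B). Let $\X$ have diameter at most $D$, and let some $x^*\in\X$ satisfy $\langle F(x),x-x^*\rangle\ge0$ for all $x\in\X$. Then $k$ iterations of Tseng's method, with $\Omega_0$ treated implicitly, produce a point with residual at most $4(L+\Lambda(D))D/\sqrt k$. See Appendix~\ref{app:simple}.
\end{proposition}

The second makes no monotonicity assumption of any kind, and does not assume that an equilibrium exists. Since $\Omega_0^{-1}$ is skew-symmetric, every step is orthogonal to the field, as on the merry-go-round.

\begin{proposition}\label{prop:basin}
Assume (A$'$) and (B), and let the smallest singular value of $\Omega_0$ be $\omega\ge4L$. If
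\[
\|F(x_0)\|\le\frac{\omega L}{2H}\big(e^{\omega/(48L)}-1\big),
\]
then $x_{i+1}=x_i-\Omega_0^{-1}F(x_i)$ converges to a zero of $F$, and the distance to it at least halves at each step. The threshold is sharp up to the constant in the exponent: there is an absolute $C$ such that, for all $L,H$ and $\omega\ge4L$, some such map has $\|F(x_0)\|=\frac{2\omega L}{H}e^{C\omega/L}$ and no zero. See Appendix~\ref{app:simple}.
\end{proposition}

By comparison, the Newton--Kantorovich theorem covers $\|F(x_0)\|$ of order $\omega^2/H$, and the ``sufficiently bilinear'' condition of~\cite{alw} asks for strong interaction at every point.

\section{Conclusion}
We determined the optimal rate for monotone games in which only the symmetric part of the Jacobian is controlled. The intuition behind Crossing-the-Curl holds for this whole class: an algorithm that reads the curl pays nothing for its size. It pays one logarithm for the curl's variation, and no algorithm can avoid that.

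Our bounds count queries and exact affine solves, so they do not describe methods restricted to Jacobian-vector products. They also need the strain to be bounded on all of $\R^n$, which excludes the full Linear-Quadratic GAN of~\cite{gm}. Finally, the lower bound uses a dimension that grows with $H$. We leave open whether, in dimension $n$, a randomized algorithm can drop (B) at the cost of a power of $\log n$.

\appendix
\section{Appendix}
Besides calculus and the fixed point theorems of Banach and Brouwer, we use one standard fact: a continuous, strongly-monotone VI on a nonempty closed convex set has a unique solution~\cite[Theorem~2.3.3]{fp}. The letter $C$ denotes absolute constants that may change from line to line.

\subsection{Bounded Strain Makes the Curl Almost Constant}\label{app:rigid}
\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
Subtracting a multiple of the identity from $F$, we may assume $\|S\|\le L/2$. Convolution with a smooth, compactly supported probability density preserves this bound and (B), and the Jacobians of such convolutions approximate $J$ pointwise. So we may also assume that $F$ is smooth.

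Fix orthonormal vectors $u,v$ and let $\psi(x)=u^\top\Omega(x)v$. Equality of mixed partials gives $\partial_l\Omega_{ij}=\partial_jS_{il}-\partial_iS_{jl}$. Hence, for any vector $h$,
\begin{equation}\label{eq:sv}
\langle\nabla\psi,h\rangle=u^\top(\partial_vS)h-v^\top(\partial_uS)h,
\end{equation}
and in particular $\|\nabla\psi\|\le2H$.

Let $\bar\psi(x,\rho)$ be the mean of $\psi$ over the disc $B=\{x+su+tv:s^2+t^2\le\rho^2\}$. For a smooth vector field $Y$, Green's theorem gives
\begin{equation}\label{eq:green}
\Big|\operatorname*{mean}_B\big(u^\top\partial_vY-v^\top\partial_uY\big)\Big|\le\frac2\rho\max_{\partial B}\|Y\|.
\end{equation}
We apply this twice.

\textbf{Moving the disc}: Take $Y(y)=S(y)h$. By \eqref{eq:sv}, the mean in \eqref{eq:green} is $\langle\nabla_x\bar\psi,h\rangle$. Therefore $\|\nabla_x\bar\psi\|\le L/\rho$.

\textbf{Growing the disc}: Take $Y(y)=S(y)(y-x)$. Differentiating the factor $y-x$ contributes $u^\top Sv-v^\top Su=0$. The integrand is thus $\langle\nabla\psi(y),y-x\rangle$, whose mean is $\rho\,\partial_\rho\bar\psi$. Therefore $|\partial_\rho\bar\psi|\le L/\rho$.

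Both derivatives are also at most $2H$. Let $d=\|x-x'\|$ and $I_d=\int_0^d\min\{2H,L/\rho\}\,d\rho$, and note that $I_d\ge\min\{2Hd,L\}$. Grow a disc at $x$ from radius $0$ to $d$, move it to $x'$, and shrink it back. Each of the three motions changes the mean by at most $I_d$, so $|\psi(x)-\psi(x')|\le3I_d$.

The norm of a skew-symmetric matrix is attained by its bilinear form on an orthonormal pair. Hence $\|\Omega(x)-\Omega(x')\|\le3I_d$. Also $\|S(x)-S(x')\|\le\min\{Hd,L\}\le I_d$. Finally, $\min\{2H,L/\rho\}\le3HL/(L+H\rho)$, so $4I_d\le\Lambda(d)$.
\end{proof}

\subsection{A Proximal Step Is Cheap Given a Good Prediction}\label{app:cross}
Let $F$ be monotone with model $(M,\lambda)$, and write $A=F+\NC$. Concavity gives
\begin{equation}\label{eq:conc}
\lambda(ts)\le t\lambda(s)\qquad(t\ge1).
\end{equation}
Fix $r>0$ and $\sigma=50\lambda(r)$. The procedure $\textsc{Cross}(w,y)$ takes a center $w$ and a prediction $y\in\X$. It maintains a pair $(x,g)$ with $g\in A(x)$, whose \emph{error} is $e=x+g/\sigma-w$.
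\begin{enumerate}
\item For $t=1,2,4,\dots$, find $x\in\X$ and $\nu\in\NC(x)$ with
\begin{equation}\label{eq:step1}
F(y)+M(y)(x-y)+\nu+\sigma(x-w)+(t-1)\sigma(x-y)=0,
\end{equation}
and stop at the first $t$ for which $\|x-y\|\le3tr$. Set $g=F(x)+\nu$. If $t=1$, return $(x,g)$.
\item Otherwise, while $\|e\|>r/5$, set $d=-e\min\{1,r/\|e\|\}$, find $x'\in\X$ and $\nu'\in\NC(x')$ with
\begin{equation}\label{eq:step2}
F(x)+M(x)(x'-x)+\nu'+\sigma(x'-x)=g+\sigma d,
\end{equation}
and replace $(x,g)$ by $(x',F(x')+\nu')$. Then return $(x,g)$.
\end{enumerate}
Equations \eqref{eq:step1} and \eqref{eq:step2} are strongly-monotone affine VIs.

\begin{lemma}\label{lem:cross}
Let $p$ be the exact proximal point, defined by $\sigma(w-p)\in A(p)$, and let $\rho=\|y-p\|$. Then $\textsc{Cross}(w,y)$ returns a pair with $\|e\|\le\rho/5$, using $\mathcal O(1+\rho^2/r^2)$ queries and affine solves. If $\rho\le r$, it returns at $t=1$.
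\end{lemma}
\begin{proof}
The operator in \eqref{eq:step1} is $t\sigma$-strongly-monotone. At $p$ it contains the vector
\[
F(y)+M(y)(p-y)-F(p)+(t-1)\sigma(p-y).
\]
If $tr\ge\rho$, then $\lambda(\rho)\le t\sigma/50$ by \eqref{eq:conc}, so this vector has norm at most $2t\sigma\rho$. It follows that $\|x-p\|\le2\rho$, and so
\begin{equation}\label{eq:accept}
tr\ge\rho\quad\Longrightarrow\quad\|x-y\|\le3\rho\le3tr.
\end{equation}
Thus the search stops, and it stops either at $t=1$ or at some $t<2\rho/r$. At that moment
\[
\sigma e=F(x)-F(y)-M(y)(x-y)-(t-1)\sigma(x-y),
\]
so $\|e\|\le(3t/50+t-1)\|x-y\|$.

\textbf{Case $t=1$}: We have $\|x-y\|\le3\rho$, by \eqref{eq:accept} if $\rho\le r$ and by the stopping rule otherwise. Hence $\|e\|\le9\rho/50\le\rho/5$.

\textbf{Case $t\ge2$}: Now $\rho>r$ and $\|e\|\le4t^2r\le16\rho^2/r$. Put $\nu=g-F(x)\in\NC(x)$. Equation \eqref{eq:step2} reads $(M(x)+\sigma I)(x'-x)+\nu'-\nu=\sigma d$. Taking the inner product with $x'-x$ gives $\|x'-x\|\le\|d\|\le r$. The new error is
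\[
e'=e+d+\sigma^{-1}\big(F(x')-F(x)-M(x)(x'-x)\big),
\]
so $\|e'\|\le\|e\|-\frac{49}{50}\|d\|\le\|e\|-r/6$. The loop ends within $96\rho^2/r^2$ rounds, with $\|e\|\le r/5\le\rho/5$.
\end{proof}

\subsection{A Stagewise Algorithm Attains the Upper Bound}\label{app:stages}
We first show that gradient steps are good predictions on average.

\begin{lemma}\label{lem:stage}
In the setting of Appendix~\ref{app:cross}, suppose that $F$ is $(\sigma/N)$-strongly-monotone for an integer $N\ge1$. Starting from any pair with $g_1\in A(x_1)$, iterate
\[
(x_{i+1},g_{i+1})=\textsc{Cross}\big(x_i,\Pi(x_i-g_i/\sigma)\big).
\]
Then $\|g_{8N+1}\|\le\|g_1\|/16$, and these $8N$ iterations use $\mathcal O\big(N+\|g_1\|^2/(\sigma r)^2\big)$ queries and affine solves.
\end{lemma}
\begin{proof}
Write $u_i=g_i/\sigma$ and $\delta=u_{i+1}-u_i$. Let $p$, $\rho_i$ and $e$ be the proximal point, prediction distance and final error of the $i$th call. Put $u=x_i-p$, so that $\sigma u\in A(p)$.

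We have $e=(x_{i+1}-p)+(u_{i+1}-u)$. By monotonicity the two summands have a nonnegative inner product, so $\|u_{i+1}-u\|\le\|e\|$. Since $p\in\X$ and $\Pi$ is nonexpansive,
\[
\rho_i\le\|u-u_i\|\le\|\delta\|+\|e\|\le\|\delta\|+\rho_i/5.
\]
Therefore $\rho_i\le\frac54\|\delta\|$ and $\|e\|\le\frac14\|\delta\|$.

Next, $x_{i+1}-x_i=e-u_{i+1}$, so strong monotonicity gives $\langle\delta,e-u_{i+1}\rangle\ge\frac1N\|u_{i+1}-e\|^2$. Using $2\|u_{i+1}-e\|^2\ge\|u_{i+1}\|^2-2\|e\|^2$, we obtain
\begin{align*}
\|u_i\|^2-\|u_{i+1}\|^2&=\|\delta\|^2-2\langle\delta,u_{i+1}\rangle\\
&\ge\|\delta\|^2-2\langle\delta,e\rangle+\tfrac1N\|u_{i+1}\|^2-\tfrac2N\|e\|^2
\ \ge\ \tfrac38\|\delta\|^2+\tfrac1N\|u_{i+1}\|^2.
\end{align*}
Because $(1+1/N)^{8N}\ge256$, this proves the first claim. Summing over $i$ gives $\sum_i\rho_i^2\le\frac{25}{6}\|u_1\|^2$, and Lemma~\ref{lem:cross} gives the cost.
\end{proof}

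\begin{proof}[Proof of Proposition~\ref{prop:upper}]
For $j\ge0$ define
\[
N_j=2^j,\quad r_j=DN_j^{-3/2},\quad\sigma_j=50\lambda(r_j),\quad\mu_j=\sigma_j/N_j,\quad F_j(x)=F(x)+\mu_j(x-x_0).
\]
The map $F_j$ is $\mu_j$-strongly-monotone and has the model $(M+\mu_jI,\lambda)$. By \eqref{eq:conc}, $2\le\mu_{j-1}/\mu_j\le2^{5/2}<6$. Let $p_j$ solve VI$(F_j,\X)$. Monotonicity of $A$ gives $\langle p_j-x_0,p_j-x^*\rangle\le0$, hence $\|p_j-x_0\|\le D$.

Stage $j$ will end with a pair satisfying
\begin{equation}\label{eq:inv}
g\in F_j(x)+\NC(x),\qquad\|g\|\le\mu_jD.
\end{equation}
This implies $\|x-p_j\|\le D$, so $\|x-x_0\|\le2D$ and $\res(x)\le3\mu_jD$.

\textbf{Stage $0$}: Call $\textsc{Cross}(x_0,x_0)$ for $F$ with $r=D$ and $\sigma=\sigma_0=\mu_0$. The proximal point is $p_0$, so $\rho\le r$. Adding $\mu_0(x-x_0)$ to the returned $g$ gives \eqref{eq:inv}, by Lemma~\ref{lem:cross}. The point $x$ is known after the first query.

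\textbf{Stage $j\ge1$}: Replace $g$ by $g-(\mu_{j-1}-\mu_j)(x-x_0)$. This vector lies in $F_j(x)+\NC(x)$ and has norm at most $6\mu_jD+10\mu_jD=16\mu_jD$. Applying Lemma~\ref{lem:stage} to $F_j$ with $(N_j,r_j,\sigma_j)$ restores \eqref{eq:inv}. The cost is $\mathcal O(N_j)$, because $(16\mu_jD)^2/(\sigma_jr_j)^2=256N_j$.

Stages $0,\dots,j$ therefore cost at most $C_02^j$, for an absolute $C_0\ge1$. Stop at the largest $j$ with $C_02^j\le k$. If there is none, take $j=0$ and return $x$ after one query. In both cases $N_j\ge k/(2C_0)$, so by \eqref{eq:conc}
\[
\res(x)\le150\,\frac D{N_j}\lambda\big(DN_j^{-3/2}\big)\le150\,(2C_0)^{5/2}\,\frac Dk\lambda\big(Dk^{-3/2}\big).\qedhere
\]
\end{proof}

\subsection{No Algorithm Avoids the Logarithm}\label{app:lower}
Fix a smooth $\chi:\R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $a\ge1$ and $\rho>0$, let
\[
\chi_{a,\rho}(x)=\chi\big(a^{-1}\log(\|x\|/\rho)\big),\qquad\chi_{a,\rho}(0)=0.
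\]
This function is smooth, vanishes for $\|x\|\le\rho$, and equals $1$ for $\|x\|\ge\rho e^a$. By the chain rule, in every dimension,
\begin{equation}\label{eq:cut}
\|\nabla^j\chi_{a,\rho}(x)\|\le Ca^{-1}\|x\|^{-j}\qquad(j=1,2,3).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
It suffices to satisfy (A) and (B) with $CL$ and $CH$, since we can then divide the game by $C$. Let $x_0=0$ and $m=k+1$. With a small absolute constant $c_1\le1$ to be chosen, set
\[
r=\frac{c_1D}{m^{3/2}},\quad\ell=\min\Big\{L,\frac{Hr}4\Big\},\quad r_0=\frac\ell H,\quad a=\log\frac r{r_0},\quad\omega=a\ell,\quad\beta=\frac D{4\sqrt m}.
\]
Then $a\ge\log4>1$ and $r_0\le\beta$. In both cases of the minimum, $\omega\ge\frac14L\log(1+Hr/L)$. By concavity of the logarithm, $\omega D/m$ is at least an absolute constant times $\mathcal R(k)$. We will force a residual of $\omega D/(128m)$.

\textbf{Step 1: A hidden link.} On $\R^2$ define $W(s,t)=\omega\,st\,\chi_{a,r_0}(s,t)$. It vanishes on the disc of radius $r_0$ and equals $\omega st$ outside the disc of radius $r$. Every term of $\partial_s^2W$ and $\partial_t^2W$ contains a derivative of the cutoff. By \eqref{eq:cut}, these two functions are therefore bounded by $C\omega/a=C\ell$ and have gradients bounded by $C\ell/r_0=CH$. They vanish outside the disc of radius $r$. Moreover,
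\begin{equation}\label{eq:W}
\|\nabla(W-\omega st)\|\le C\omega r,\qquad\|\nabla^2W\|\le C\omega.
\end{equation}
Choose an absolute $C_1$ with $|\partial_s^2W|,|\partial_t^2W|\le C_1\ell/2$. Define $q$ by $q(0)=q'(0)=0$ and $q''(s)=-C_1\ell\,\chi(|s|/r-1)$, and let $h(s)=q(s)+C_1\ell s^2/2$. On $[-r,r]$ we have $q=0$ and $h''=C_1\ell$. Everywhere, $0\le h''\le C_1\ell$, $|h'|\le2C_1\ell r$ and $|h'''|\le CH$.

\textbf{Step 2: A chain of links.} Let $x=[\theta;\phi]\in\R^n\times\R^n$ and $Q(x)=\frac12(\|\theta\|^2-\|\phi\|^2)$. Take orthonormal vectors $u_1,\dots,u_{2m}$, the odd ones in the $\theta$-space and the even ones in the $\phi$-space. Write $\xi_j=\langle u_j,x\rangle$ and define
\[
V_1=C_1\ell\,Q-\omega\beta\xi_1+\sum_{j=1}^{2m-1}(-1)^{j+1}W(\xi_j,\xi_{j+1})+\sum_{j=1}^{2m}(-1)^{j+1}q(\xi_j).
\]
Each link joins one coordinate of each player. By \eqref{eq:zs}, the strain $S_1$ of this game is diagonal in an orthonormal basis extending the $u_j$. Its $j$th entry is
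\[
h''(\xi_j)+\partial_s^2W(\xi_j,\xi_{j+1})-\partial_t^2W(\xi_{j-1},\xi_j),
\]
with absent links omitted, and its remaining entries equal $C_1\ell$. The link terms vanish unless $|\xi_j|\le r$, where $h''=C_1\ell$. So $0\preceq S_1\preceq2C_1\ell I$, and $S_1$ is $CH$-Lipschitz.

By \eqref{eq:W}, the tridiagonal structure of the Hessian, and $\|\nabla V_1(0)\|=\omega\beta$, we also have
\begin{equation}\label{eq:growth}
\|\nabla^jV_1(x)\|\le C\omega\|x\|^{2-j}\qquad(j=0,1,2,\ \ \|x\|\ge D).
\end{equation}

\textbf{Step 3: Hiding the chain from distant queries.} With absolute constants $C_2,C_3\ge1$ to be chosen, put
\[
\mu=\frac\ell{64m},\quad b=\log\frac{C_2\ell}\mu,\quad R_1=2aD,\quad R_2=R_1e^{C_3b},\quad R_3=R_2e^a,
\]
and define the game
\[
V=\gamma V_1+\tau Q,\qquad\gamma=1-\chi_{a,R_2},\qquad\tau=\mu\exp\big(b\,\chi_{C_3b,R_1}\big).
\]
The weight $\tau$ passes from $\mu$ to $C_2\ell$ between radii $R_1$ and $R_2$. By \eqref{eq:cut}, $\|\nabla^j\tau\|\le C\tau/(C_3\|x\|^j)$ for $j=1,2,3$. The weight $\gamma$ then passes from $1$ to $0$ between $R_2$ and $R_3$. Let
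\[
E_1=\nabla^2(\gamma V_1)-\gamma\nabla^2V_1,\qquad E_2=\nabla^2(\tau Q)-\tau\nabla^2Q.
\]
By \eqref{eq:cut} and \eqref{eq:growth}, $\|E_1\|\le C\omega/a=C\ell$, and $E_1$ vanishes unless $\tau=C_2\ell$. Also $\|E_2\|\le C\tau/C_3$. Fix $C_2$ and $C_3$ so large that $\|E_1+E_2\|\le\tau/2$.

The strain $S$ of $V$ equals $\gamma S_1+\tau I$ plus the signed diagonal blocks of $E_1+E_2$. Hence
\[
\tfrac\mu2I\preceq S\preceq C\ell I.
\]
The same estimates bound the first derivatives of $E_1$, $E_2$, $\tau$ and $\ell\gamma$ by $C\ell/D\le CH$. So $S$ is $CH$-Lipschitz, and (A) and (B) hold as required.

\textbf{Step 4: The equilibrium and the residual.} Let $F$ be the map of $V$. Define $K$ by $(K\xi)_j=\xi_{j+1}-\xi_{j-1}$, where $\xi_0=\xi_{2m+1}=0$. For $\|x\|\le R_1$ we have $V=V_1+\mu Q$, and by \eqref{eq:W} and the bound on $h'$,
\begin{equation}\label{eq:chain}
\big(\langle u_j,F(x)\rangle\big)_{j\le2m}=\omega(K\xi-\beta e_1)+E(\xi),\qquad\|E(\xi)\|\le C\omega r\sqrt m+\mu R_1\le\frac{\omega D}{16m}.
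\end{equation}
The last inequality fixes $c_1$; note that $\mu R_1=\omega D/(32m)$.

The inverse of $K$ consists of two triangular $m\times m$ blocks with entries $0,\pm1$, so $\|K^{-1}\|\le m$. Also $K^{-1}e_1=(0,1,\dots,0,1)$. The continuous map $\xi\mapsto K^{-1}(\beta e_1-E(\xi)/\omega)$ thus sends the ball of radius $D$ into the ball of radius $D/4+D/16$, and it has a fixed point $\xi^*$. At $x^*=\sum_j\xi_j^*u_j$, the components of $F$ orthogonal to the $u_j$ vanish as well. So $F(x^*)=0$ and $\|x^*\|\le D$.

We claim that
\begin{equation}\label{eq:big}
\|F(x)\|\ge\frac{\omega D}{128m}\qquad\text{whenever }\|x\|\ge R_1\text{ or }|\xi_{2m}|\le\beta/2.
\end{equation}
If $\|x\|\ge R_1\ge2D$, strong monotonicity gives $\|F(x)\|\ge\frac\mu2(R_1-D)\ge\mu R_1/4$, which is the stated bound. Otherwise, sum the $m$ odd coordinates in \eqref{eq:chain}. The linear part telescopes to $\omega(\xi_{2m}-\beta)$, so
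\[
\|F(x)\|\ge\frac{\omega\beta}{2\sqrt m}-\frac{\omega D}{16m}=\frac{\omega D}{16m}.
\]

\textbf{Step 5: One link per query.} Choose the odd and even vectors as independent, uniformly random orthonormal frames, with $n\ge m+16m^2R_3^2/r_0^2$. By conditioning on its random seed, we may assume that the algorithm is deterministic.

Let $V^{(i)}$ be obtained from $V$ by deleting from $V_1$ the terms $W(\xi_j,\xi_{j+1})$ and $q(\xi_j)$ with $j\ge i$. It depends only on $u_1,\dots,u_i$. Call a point \emph{$i$-blind} if $\|x\|>R_3$, or if $|\xi_j|<r_0/2$ for all $j\ge i$. Then $V=V^{(i)}$ in a neighborhood of every $i$-blind point.

Consider a fictitious run in which the $i$th query $x^{(i)}$ is answered using $V^{(i)}$, and let $x^{(k+1)}$ be its output. Each $x^{(i)}$ is a function of $u_1,\dots,u_{i-1}$. Given these vectors, each $u_j$ with $j\ge i$ is uniform on the unit sphere of a subspace of dimension at least $n-m$. By Chebyshev's inequality and a union bound over $j$, the point $x^{(i)}$ fails to be $i$-blind with probability at most
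\[
2m\cdot\frac{4R_3^2}{r_0^2(n-m)}\le\frac1{2m}.
\]
So with probability at least $1/2$, every $x^{(i)}$ with $i\le k+1=m$ is $i$-blind. On this event the real run coincides with the fictitious one, by induction on $i$. Its output has $\|x\|>R_3$ or $|\xi_{2m}|<r_0/2\le\beta/2$, and \eqref{eq:big} completes the proof.
\end{proof}

\subsection{Three Simple Updates Converge Regardless of the Curl's Size}\label{app:simple}
Write $\bar\lambda=L+\Lambda(D)$. By Theorem~\ref{thm:rigid}, under (A$'$) and (B),
\begin{equation}\label{eq:G}
\|J(x')-\Omega(x)\|\le\bar\lambda\qquad\text{whenever }\|x'-x\|\le D.
\end{equation}
In particular, $G(x)=F(x)-\Omega_0x$ is $\bar\lambda$-Lipschitz on the ball of radius $D$ about $x_0$.

\begin{proof}[Proof of Proposition~\ref{prop:cgd}]
Let $z=x_i-x^*$, with $\|z\|\le D$ by induction, and let $v=F(x_i)-\Omega(x_i)z$. By \eqref{eq:G}, $\|v\|\le\bar\lambda\|z\|$. By skew-symmetry, $\langle v,z\rangle=\langle F(x_i),z\rangle\ge\mu\|z\|^2$. The update gives $x_{i+1}-x^*=(\sigma I+\Omega(x_i))^{-1}(\sigma z-v)$, and the inverse has norm at most $1/\sigma$. Hence
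\[
\|x_{i+1}-x^*\|^2\le\big(1-2\mu/\sigma+\bar\lambda^2/\sigma^2\big)\|z\|^2\le(1-\mu/\sigma)\|z\|^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:minty}]
We follow Tseng's argument~\cite{tseng}, with $\sigma=2\bar\lambda$. Given $x_i\in\X$, find $y_i\in\X$ and $\nu_i\in\NC(y_i)$ with $F(x_i)+(\sigma I+\Omega_0)(y_i-x_i)+\nu_i=0$. Set $g_i=F(y_i)+\nu_i$ and $x_{i+1}=\Pi(x_i-g_i/\sigma)$.

Then $g_i/\sigma=x_i-y_i+e_i$, where $e_i=(G(y_i)-G(x_i))/\sigma$ has norm at most $\frac12\|x_i-y_i\|$. Since $\langle g_i,y_i-x^*\rangle\ge0$,
\begin{align*}
\|x_{i+1}-x^*\|^2&\le\|x_i-x^*\|^2-\tfrac2\sigma\langle g_i,y_i-x^*\rangle+\|e_i\|^2-\|x_i-y_i\|^2\\
&\le\|x_i-x^*\|^2-\tfrac34\|x_i-y_i\|^2.
\end{align*}
So some $i<k$ has $\|x_i-y_i\|^2\le4D^2/(3k)$. For that $i$, $\res(y_i)\le\|g_i\|\le3\bar\lambda\|x_i-y_i\|\le4\bar\lambda D/\sqrt k$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:basin}]
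Take $D=2\|F(x_0)\|/\omega$. The hypotheses give $\Lambda(D)\le\omega/4$ and $\bar\lambda\le\omega/2$. The update is $x\mapsto-\Omega_0^{-1}G(x)$. It is $\frac12$-Lipschitz on the ball of radius $D$ about $x_0$, and it moves the center by at most $D/2$. It is therefore a contraction of that ball into itself, and its fixed point is a zero of $F$.

For sharpness, work in the plane with $x_0=0$, and let $P$ be the rotation by a right angle. Put $r_0=L/H$ and $a=C_4\omega/L$, and define
\[
F(x)=\omega\big(1-\chi_{a,r_0}(x)\big)Px+f,\qquad\|f\|=2\omega r_0e^a.
\]
Then $\Omega_0=\omega P$. The strain is the symmetric part of $-\omega Px\,\nabla\chi_{a,r_0}^\top$. By \eqref{eq:cut}, it has norm at most $C\omega/a$ and Lipschitz constant at most $C\omega/(ar_0)$. These are at most $L/2$ and $H$ when the absolute constant $C_4$ is large. The first term of $F$ never exceeds $\omega r_0e^a$ in norm, so $F$ has no zero.
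\end{proof}

\end{document}
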